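# Equitable Judgment Aggregation with Two Agents: A Short Completeness Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The MaxEq rule selects the collective judgments that minimise the gap between the most and the least satisfied agent. Botan, de Haan, Slavkovik and Terzopoulou showed that finding such a judgment is $\mathsf{FP}^{\mathsf{NP}}[\mathsf{log},\mathsf{wit}]$-complete under Levin reductions, by a four-stage construction through 1-in-3-satisfiability. We replace that construction with a one-line agenda and two agents, of whom one accepts every issue and the other none. The resulting proof needs only the Cook–Levin Theorem. It gives a reduction from every problem in the class whose solvable instances form an $\mathsf{NP}$ set, a condition that the definition of a Levin reduction makes necessary. We also give short proofs of the two propositions that were drawn from the original construction.

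## 1 Introduction

In judgment aggregation, a group must settle on a consistent set of answers to logically connected yes/no questions. An egalitarian group may want its members to be about equally far from the answers it adopts. Botan et al. [1] formalise this wish with the *MaxEq* rule. Their main complexity result [1, Theorem 3] is that computing an outcome of this rule is complete for $\mathsf{FP}^{\mathsf{NP}}[\mathsf{log},\mathsf{wit}]$, a search counterpart of $\Theta^p_2$. This paper gives a simpler proof of that theorem.

For the idea, picture two members of a committee, one supporting all the proposals on the table and the other opposing them all. The most equitable decision passes as close to half of the proposals as possible. Now suppose that no feasible decision passes more than half, except the one that passes everything. Then the committee is being asked to pass as many proposals as it can, short of all. Equity has turned into maximisation.

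The only earlier proof we know is that of Botan et al. It starts from the problem of finding a model of a formula with as many true variables as possible, whose hardness it cites. It builds one instance of 1-in-3-satisfiability for each possible number of true variables, and turns each instance into a profile by a gadget lemma. It then merges the profiles, compiles a constraint into the agenda, and weights the blocks of issues against each other. The number of agents grows with the formula. Our Lemma 1 starts from the same problem and replaces all these steps. It also shows that two agents suffice.

Several ingredients are not new. The membership argument, the starting problem and the use of equivalent copies of an issue come from [1]. Opposed vectors are a familiar way to force balance in Hamming-distance problems [7], and they occur inside the gadgets of [1] as well. The hardness of the starting problem is classical [3, 9]. To leave nothing behind a citation, we reprove it by the argument of Krentel [9]. Our contribution is the reduction in Lemma 1. For the complexity of other aggregation rules, see Endriss et al. [6].

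Section 2 fixes the definitions, and Section 3 presents the two-agent construction. Section 4 derives the theorem and then reproves Propositions 6 and 7 of [1]. The Appendix contains Krentel's argument.

## 2 Basic Model

We work in the formula-based model of [1]. An *agenda* $\Phi=\{\varphi_1,\dots,\varphi_m\}$ consists of propositional formulas, called *issues*. Each truth assignment *induces* the vector in $\{0,1\}^m$ that lists the values of the issues. The induced vectors are the *admissible judgments*, and they form the set $\mathcal J(\Phi)$. A *profile* is a tuple $\boldsymbol J=(J_1,\dots,J_n)\in\mathcal J(\Phi)^n$ with $n\ge2$.

Write $H$ for the Hamming distance. The *inequity* of a judgment and the MaxEq rule are given by

$$
\operatorname{ineq}(J)=\max_{i,j}\,\bigl|H(J_i,J)-H(J_j,J)\bigr|,
\qquad
\operatorname{MaxEq}(\boldsymbol J)=\operatorname*{argmin}_{J\in\mathcal J(\Phi)}\operatorname{ineq}(J).
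$$

The *weight* $w(\alpha)$ of a binary vector or truth assignment $\alpha$ is its number of ones. A *maximum model* of a formula is a satisfying assignment of largest weight.

### 2.1 Search Problems

A *search problem* $R$ assigns a set $R(x)$ of solutions to each string $x$. Its *domain* is $S_R=\{x: R(x)\neq\emptyset\}$, and $R$ is *total* if every string is in $S_R$. In *outcome determination* for MaxEq, the input is $(\Phi,\boldsymbol J)$ and the solutions are the members of $\operatorname{MaxEq}(\boldsymbol J)$. An input in which some $J_i$ is inadmissible has no solution.

A *witness oracle* for an $\mathsf{NP}$ problem replies "no" to a no-instance, and replies "yes" with an arbitrary witness to a yes-instance. Consider deterministic polynomial-time machines that make $O(\log|x|)$ queries to such an oracle. The problem $R$ is in $\mathsf{FP}^{\mathsf{NP}}[\mathsf{log},\mathsf{wit}]$ if one of these machines outputs a member of $R(x)$ when $x\in S_R$ and rejects otherwise, whichever witnesses it receives.

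A *polynomial-time Levin reduction* from $R$ to $R'$ consists of polynomial-time functions $g_1,g_2$ with two properties:

- **(L1)** $x\in S_R$ if and only if $g_1(x)\in S_{R'}$;
- **(L2)** if $x\in S_R$ and $y\in R'(g_1(x))$, then $g_2(x,y)\in R(x)$.

One point about hardness is left implicit in [1]. The domain of outcome determination is in $\mathsf{NP}$, so by (L1) only problems with $S_R\in\mathsf{NP}$ can reduce to it. Asking for reductions from all partial problems in the class would amount to claiming $\mathsf{NP}=\mathsf{coNP}$, since one such problem has the unsatisfiable formulas as its domain.

We therefore prove hardness for all $R$ in the class with $S_R\in\mathsf{NP}$, which is the most that the definition permits. This covers the maximum-model problem used in [1], and everything that reduces to it. It also covers *every* problem in the class if "no solution" is counted as an output, because the problem is then total.

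## 3 Two Opposed Agents

This section turns the committee of the Introduction into an agenda. Let $\psi$ be a formula over the variables $x_1,\dots,x_v$, and let $z$ be a fresh variable. The agenda $\Phi_\psi$ has the $2v$ issues

$$
\varphi_i=z\vee(\psi\wedge x_i),\qquad \varphi_{v+i}=z\vee(z\wedge x_i)\qquad(1\le i\le v).
$$

The last $v$ issues are just distinct ways of writing $z$. The two agents submit $\boldsymbol J_\psi=(0^{2v},1^{2v})$.

**Lemma 1.** *Suppose that $\psi$ is satisfiable and that its maximum models have weight $\mu\ge1$. Then $\boldsymbol J_\psi$ is a profile over $\Phi_\psi$, the least inequity of an admissible judgment is $2(v-\mu)$, and*

$$
\operatorname{MaxEq}(\boldsymbol J_\psi)=\{\alpha0^v:\alpha\text{ is a maximum model of }\psi\}.
$$

*Proof.* Take a truth assignment, and let $\alpha$ be its restriction to $x_1,\dots,x_v$. If $z$ is true, the assignment induces $1^{2v}$. If $z$ is false, it induces $\alpha0^v$ when $\alpha\models\psi$, and $0^{2v}$ otherwise. The all-false assignment induces $0^{2v}$ in either case. Hence

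$$
\mathcal J(\Phi_\psi)=\{0^{2v},1^{2v}\}\cup\{\alpha0^v:\alpha\models\psi\}.
$$

A judgment $J$ is at distances $w(J)$ and $2v-w(J)$ from the two agents, so $\operatorname{ineq}(J)=2\,|v-w(J)|$. This equals $2v$ for the two constant judgments and $2(v-w(\alpha))$ for $\alpha0^v$. As $\mu\ge1$, the minimum is $2(v-\mu)$, and it is attained exactly by the judgments $\alpha0^v$ with $\alpha\models\psi$ and $w(\alpha)=\mu$. ∎

The assumption $\mu\ge1$, also made in [1], can be met for any satisfiable formula by conjoining a fresh variable.

**Example 1.** The formula $\psi=(x_1\leftrightarrow x_2)\wedge(x_2\leftrightarrow\neg x_3)$ has the models $001$ and $110$. There are four admissible judgments, and the most equitable one begins with the maximum model.

| Judgment | Distance to agent 1 | Distance to agent 2 | Inequity |
|:-:|:-:|:-:|:-:|
| 000 000 | 0 | 6 | 6 |
| 001 000 | 1 | 5 | 4 |
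| **110 000** | 2 | 4 | **2** |
| 111 111 | 6 | 0 | 6 |

## 4 Computational Aspects

We first prove the completeness theorem, and then turn to two decision problems about the least inequity.

### 4.1 Outcome Determination

The classical hardness of finding a maximum model is needed in the following form, which is proved in the Appendix.

**Lemma 2** (after Krentel [9])**.** *Let $R\in\mathsf{FP}^{\mathsf{NP}}[\mathsf{log},\mathsf{wit}]$. From any string $x$ one can compute in polynomial time a formula $\psi$ that has a model of positive weight. If $x\in S_R$, then a member of $R(x)$ can be computed in polynomial time from $x$ and any maximum model of $\psi$.*

**Theorem 1.** *Outcome determination for MaxEq is $\mathsf{FP}^{\mathsf{NP}}[\mathsf{log},\mathsf{wit}]$-complete under polynomial-time Levin reductions, in the sense of Section 2.1. That is, it belongs to this class, and every $R$ in the class with $S_R\in\mathsf{NP}$ reduces to it. The reduction uses only two agents.*

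*Proof.* *Membership.* For $0\le k\le m$, consider the following $\mathsf{NP}$ query: are there assignments $\beta_1,\dots,\beta_n,\beta$ such that each $\beta_i$ induces $J_i$, and $\beta$ induces a judgment of inequity at most $k$? If the reply for $k=m$ is "no", then some $J_i$ is inadmissible and we reject. Otherwise, binary search finds the least $k$ with reply "yes" in $O(\log m)$ queries. We output the judgment induced by the assignment $\beta$ in the witness for that $k$.

*Hardness.* Given $x$, take $\psi$ from Lemma 2 and put $g_1(x)=(\Phi_\psi,\boldsymbol J_\psi)$. By Lemma 1, the first half of any outcome is a maximum model of $\psi$. Let $g_2$ decode this model as in Lemma 2. Both functions run in polynomial time, and (L2) holds. If $R$ is total, so does (L1).

If $R$ is not total, the Cook–Levin Theorem [4] gives a formula $\theta$, on fresh variables, that is satisfiable exactly when $x\in S_R$. Append $\theta$ to the agenda and let both agents accept it. Their judgments are now admissible exactly when $x\in S_R$, which is (L1). The new issue is logically independent of the old ones, and it does not affect inequity because the agents agree on it. So deleting the last bit of an outcome leaves a member of $\operatorname{MaxEq}(\boldsymbol J_\psi)$, which we decode as before. ∎

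The same instances serve for the other egalitarian rule studied in [1], *MaxHam*, which minimises $\max_iH(J_i,J)$. A decision version of its outcome problem is known to be $\Theta^p_2$-complete [5].

**Corollary 1.** *Theorem 1 also holds for MaxHam.*

*Proof.* For membership, replace inequity by maximum distance in the query. On $\boldsymbol J_\psi$, the maximum distance of $J$ is $v+\operatorname{ineq}(J)/2$, so the two rules have the same outcomes. The issue $\theta$, if present, adds the same term to both distances, and that term is minimised independently of the other issues. ∎

### 4.2 The Least Inequity

Botan et al. extract two more results from their construction [1, Propositions 6 and 7]. Neither is lost by discarding it. The first follows from Lemma 1.

**Proposition 1.** *It is $\Theta^p_2$-complete to decide whether the least inequity of an admissible judgment is divisible by $4$, even for two agents.*

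*Proof.* The binary search above finds the least inequity from the yes/no replies alone, which gives membership.

For hardness, we use Wagner's theorem [11] that it is $\Theta^p_2$-complete to decide whether the clique number $\omega$ of a nonempty graph is odd. By adding an isolated vertex if needed, assume that the number $v$ of vertices is odd. Let $\psi$ be the conjunction of $\neg x_i\vee\neg x_j$ over all non-adjacent vertices $i\ne j$. Its models over $x_1,\dots,x_v$ are the cliques. By Lemma 1 the least inequity is $2(v-\omega)$, which is divisible by $4$ exactly when $\omega$ is odd. ∎

The second result concerns agendas without logical dependencies, and here we do not bound the number of agents. It is in essence the known hardness of deciding whether a set system has discrepancy zero (cf. [2]).

**Proposition 2.** *It is $\mathsf{NP}$-complete to decide whether some admissible judgment has inequity $0$. Hardness holds even when the issues are distinct propositional variables.*

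*Proof.* For membership, guess the inducing assignments.

For hardness, we use positive 1-in-3-satisfiability, which is $\mathsf{NP}$-complete [10; 8, Problem LO4]: given three-element sets $c_1,\dots,c_b\subseteq X$, does some $A\subseteq X$ meet each of them exactly once? Take the variables $X\cup\{t\}$ as issues, with $t$ fresh, and identify a judgment with the set of issues it accepts. The profile consists of $\emptyset$ and the sets $C_k=c_k\cup\{t\}$. Since

$$
H(C_k,J)-H(\emptyset,J)=4-2\,|J\cap C_k|,
$$

a judgment $J$ has inequity $0$ exactly when it contains two of the four elements of every $C_k$. This condition is preserved by complementing $J$, so we may require $t\in J$. It then says that $J\setminus\{t\}$ meets every $c_k$ exactly once. ∎

## 5 Conclusion

We have seen that the full difficulty of computing MaxEq outcomes is already present with two agents. When they disagree on everything, inequity depends only on the number of accepted issues, and padding the agenda makes minimising it the same as finding a maximum model.

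The construction places an arbitrary formula inside the issues. Like that of [1], it does not determine whether the search problem remains complete when the issues are logically independent. For that case we have shown only the $\mathsf{NP}$-hardness of Proposition 2.

## A Appendix

We prove Lemma 2 by Krentel's argument [9], carrying the oracle's witnesses along. We use the Cook–Levin Theorem [4] in its usual form. For a polynomial-time predicate $V(x,y)$, with $|y|$ a fixed polynomial in $|x|$, one can compute from $x$ in polynomial time a formula whose models, restricted to designated variables, are exactly the strings $y$ satisfying $V(x,y)$.

*Proof of Lemma 2.* Let $T$ be an oracle machine that solves $R$. By adding a clock, a query counter and dummy queries, we may assume that on input $x$ it halts in polynomial time after exactly $q=O(\log|x|)$ queries, even if it receives wrong replies. Here $q\ge1$ depends only on $|x|$.

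Call a run of $T$ on $x$ *plausible* if every "yes" comes with a valid witness. The "no" replies are not checked. A run is determined by its list of replies, and plausibility can be tested from that list in polynomial time. The Cook–Levin Theorem therefore gives a formula $\chi(u_1,\dots,u_r)$ whose models encode exactly the reply lists of plausible runs. Number the variables so that, for $j\le q$, the variable $u_j$ is true exactly when reply $j$ is "yes". The *value* of a run is $\sum_{j\le q}2^{q-j}u_j$.

With fresh variables $u'_i$ and $s_{j,k}$, put

$$
\psi=\chi\;\wedge\;\bigwedge_{i=1}^{r}(u'_i\leftrightarrow\neg u_i)\;\wedge\;\bigwedge_{j=1}^{q}\ \bigwedge_{k=1}^{2^{q-j}}(s_{j,k}\leftrightarrow u_j).
$$

This formula can be built in polynomial time, as $2^q$ is polynomial in $|x|$. Each model of $\chi$ extends to exactly one model of $\psi$, whose weight is $r$ plus the value of the encoded run. The run in which every reply is "no" is plausible, so $\psi$ has a model of positive weight.

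A maximum model of $\psi$ thus encodes a plausible run of largest value. Suppose that reply $j$ of this run is a wrong "no". Keep the first $j-1$ replies, with their witnesses, so that $T$ asks the same $j$th query. Reply "yes" with a valid witness, and reply "no" from then on. The new run is plausible, and its value is larger because $2^{q-j}>\sum_{j<\ell\le q}2^{q-\ell}$. This is a contradiction.

All the encoded replies are therefore correct. If $x\in S_R$, running $T$ on $x$ with these replies yields a member of $R(x)$ in polynomial time. ∎
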